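# Tracking a Changing Global Factor in Gig Economy Platforms: Tight Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A gig platform that makes take-it-or-leave-it offers must infer market-wide wage shocks from acceptances and rejections. Delarue, Lian, and Qin design pay policies for a hidden global factor that stays fixed, and study a switching factor by simulation. We determine how well any policy can perform when the factor switches. Suppose that $n$ workers each receive one offer, that requests worth $v$ do not run out, and that individual reservation wages follow a known distribution on $K\ge2$ points of $[0,v]$. The factor takes $J\ge2$ known values in $[0,v]$ and switches at most $S$ times, for a known $1\le S\le n/2$. Up to absolute constants, the worst-case regret against a clairvoyant is
$$v\sqrt{Sn\cdot\min\{J,\ \log K,\ \log(n/S)\}}.$$
In particular, a single switch of unknown size can force regret of order $v\sqrt{n\log n}$, even when the initial factor is known. The reason is that drops of different sizes must be watched for with different probing offers. Watching with a bounded number of pay levels costs an additional power of $n$. When the factor is a known Markov chain, the upper bound extends, in the long run, to any ratio of requests to workers and any cancellation probability.

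**Key words:** Gig economy, dynamic pricing, nonstationary learning, change detection, minimax regret

## 1 Introduction

The pay that a driver or courier will accept depends on conditions that the platform cannot see, such as a bonus offered by a rival. These conditions are temporary, and their beginning and end look very different to the platform. When a rival's bonus begins, rejections pile up. When it ends, workers may go on accepting at the same rate, and nothing tells the platform that it is overpaying. To find out, the platform has to lower an offer and risk a rejection.

Delarue, Lian, and Qin (henceforth DLQ) model such conditions as a hidden *global factor* added to every worker's reservation wage. Their analysis takes the factor to be fixed and two-valued. Their Probe-and-Commit policy spends one carefully chosen offer on learning and then stops. In their Section 7, they let the factor switch over time and find in simulations that policies with little learning are more robust than Thompson Sampling. None of these policies is designed for switching, so the experiment leaves open how much better a platform could do.

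In this paper, we answer that question in the worst case, up to absolute constants. We first consider $n$ workers, enough requests for all of them, a known wage distribution, and a known bound $S$ on the number of switches. With two possible values of the factor, the best achievable regret has order $\sqrt{Sn}$. With $J$ values it grows like $\sqrt{SnJ}$, as if the values were unrelated alternatives. This growth stops when $J$ reaches the smaller of $\log K$ and $\log(n/S)$, where $K$ is the number of worker types. Beyond that point, even a continuum of values is no harder.

The lower bound rests on a market in which a probe is cost-effective only for detecting a drop about as large as its own pay cut. A shallow cut barely registers a large drop, and a deep cut is too expensive a way to look for a small one. The platform must therefore fund a separate watch for each order of magnitude. The same example limits the idea of choosing one best probe price: a policy that watches with a bounded number of pay levels loses a power of $n$.

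The matching upper bound comes from a policy we call Search-and-Probe. It gives each probe depth a small account with a steady income, and probes whenever an account has a positive balance.

Section 2 discusses earlier work, and Section 3 states the model and the main theorem. Sections 4 and 5 present the lower bound and the policy. Section 6 treats Markov switching with excess supply. All proofs are in the appendices.

## 2 Related literature

**Pricing in a fixed market.** Harrison et al. (2012) study learning between two known demand models. Kleinberg and Leighton (2003) and Cesa-Bianchi et al. (2019) study unknown valuation distributions, the latter with finitely many types. In our setting the distribution is known, and only its location is hidden and changes.

**Pricing in a changing market.** Rustichini and Wolinsky (1995) and Keller and Rady (1999) study a monopolist whose demand switches between two states. The closest work to ours is Besbes and Zeevi (2011). For one change between two known demand curves, they show that worst-case regret has order $\sqrt n$, up to logarithmic factors. The square-root lower bound for $J=2$ is thus essentially theirs. Keskin and Zeevi (2017) obtain the same exponent for bursty changes in a linear demand model. We show that an unknown size of change forces a strictly larger order, and we identify that order.

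**Nonstationary bandits.** Treating the $J$ full-information pay levels as arms, Exp3.S (Auer et al. 2002) gives regret $O(\sqrt{SnJ\log(nJ)})$. Our bound removes the logarithm and caps the dependence on $J$. Auer et al. (2019) check for changes at geometrically spaced magnitudes, and Wei and Luo (2021) combine an optimistic stationary learner with tests that trigger restarts. Our policy borrows both ideas. Those algorithms need not know $S$, but their guarantees are tight only up to logarithmic factors. Our lower bound shows that the cost of checking many magnitudes cannot be avoided in the pay problem.

**Techniques.** Hiding a change in a poorly explored window is the standard route to such lower bounds (Besbes and Zeevi 2011, Garivier and Moulines 2011). Our search varies its confidence level with the scale, in the spirit of Audibert and Bubeck (2009). The analysis of an account uses Lundberg's classical ruin bound.

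## 3 Model Description

### 3.1 Basic Assumptions

We follow DLQ, except that the factor may change. A platform has $m$ requests, each worth $v$, and approaches $n$ workers in sequence. Worker $t$ accepts an offer $p_t\ge0$ if $p_t\ge W_t+C_t$, and the platform then earns $v-p_t$. After a rejection, the request is canceled with probability $q$.

The individual factors $W_t$ are i.i.d. with a known distribution $F$ on at most $K$ points of $[0,v]$. The global factor $C_t$ lies in a known set $\Theta\subseteq[0,v]$ with at most $J$ elements, where $J=\infty$ is allowed. The path $(C_t)$ is fixed in advance and hidden. A *switch* is a time $t$ with $C_t\ne C_{t-1}$.

Until Section 6 we assume $m\ge n$, so requests never run out and $q$ plays no role. All logarithms have base 2.

### 3.2 The Platform's Problem

A clairvoyant who sees $C_t=\theta$ earns in expectation
$$R(\theta)=\max_{p\ge0}F(p-\theta)(v-p)$$
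from worker $t$. The regret of a possibly randomized policy is $\sum_tR(C_t)$ minus its expected profit. We study
$$\mathrm{Regret}^*(n,S,J,K)=\sup_{F,\Theta}\ \inf_{\text{policies}}\ \sup_{\text{paths with at most }S\text{ switches}}\text{regret}.$$

**Theorem 1.** *There are absolute constants $\kappa_1,\kappa_2>0$ with the following property. For all $J,K\ge2$ and $1\le S\le n/2$, with $\Lambda=\min\{J,\log K,\log(n/S)\}$,*
$$\kappa_1v\sqrt{Sn\Lambda}\ \le\ \mathrm{Regret}^*(n,S,J,K)\ \le\ \kappa_2v\sqrt{Sn\Lambda}.$$

The extra cost therefore needs both many possible factor values and many worker types. If either number is bounded, the order is $v\sqrt{Sn}$. From now on we normalize $v=1$.

## 4 Limits on Every Pay Policy

### 4.1 A Hard Market

Fix an integer $L\ge1$ and let $\delta_k=2^{-k-3}$ for $k=0,\dots,L-1$. The factor is either *high*, equal to $1/8$, or has dropped to $\theta_k=1/8-\delta_k$ for some $k$.

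Let $A$ be the continuous function that is zero on $(-\infty,0]$, has slope $2\pi$ on $[0,1/8]$ and on $[5/8,3/4]$, and is constant elsewhere. Define
$$F(x)=\sin^2A(x)\qquad\text{for }x\text{ in the grid }\delta_{L-1}\mathbb Z,$$
with no mass between grid points. We call this market $\mathcal M_L$. It has $2^L$ types and $L+1$ factor values. Half of its workers are inexpensive, and the optimal pay just attracts all of them.

Rounding an offer down to the grid changes no response and cannot lower profit, so we consider only grid offers. Let $g(p)$ and $g_k(p)$ be the one-period regrets of offer $p$ under the high factor and under $\theta_k$. Let
$$\alpha_k(p)=A(p-\theta_k)-A(p-1/8).$$
This angle measures how well a response to $p$ distinguishes the two values.

**Lemma 1.** *In $\mathcal M_L$, the pay $\theta+1/8$ is optimal for every $\theta\in\Theta$ and is accepted with probability $1/2$. For every grid offer $p$,*
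$$0\le\alpha_k(p)\le2\pi\min\{\delta_k,g(p)\},\qquad g_k(p)\ge\delta_k/2-6g(p).$$

Thus an offer that costs $g$ under the high factor yields information of order at most $\min\{\delta_k,g\}^2$ about a drop of size $\delta_k$. Per unit of cost, this is largest at $g=\delta_k$ and decays geometrically as $g$ moves to other scales.

### 4.2 Regret from One Switch

Consider a block of $\tau\ge2$ offers. Let $\mathrm{Reg}_0$ be a policy's regret when the factor stays high. For $1\le t\le\lfloor\tau/2\rfloor$, let $\mathrm{Reg}_{t,k}$ be its regret when the factor is high for $t$ offers and equals $\theta_k$ afterwards.

**Proposition 1.** *There is an absolute constant $\tau_0\ge16$ such that the following holds for $\tau\ge\tau_0$ and $2^L\le\tau^{1/4}$. Let $\mathcal K\subseteq\{0,\dots,L-1\}$ be nonempty, let $\mathcal P$ be a set of grid offers, and let $\beta\in[2^{-L},4]$ satisfy*
$$\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\frac{\min\{\delta_k,g(p)\}^2}{\delta_k}\le\beta\,g(p)\qquad\text{for all }p\in\mathcal P.\tag{1}$$
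*Suppose that, when the factor stays high, the policy uses only offers in $\mathcal P$ with probability at least $3/4$. Then, averaging uniformly over $t$ and $k\in\mathcal K$,*
$$\mathrm{Reg}_0+\operatorname{avg}_{t,k}\mathrm{Reg}_{t,k}\ \ge\ \frac1{6400}\sqrt{\tau/\beta}.$$

If $\mathcal K$ contains all $L$ scales, then (1) holds for every offer with $\beta=4/L$. This gives a bound for unrestricted policies.

**Corollary 1.** *There is an absolute constant $\kappa>0$ with the following property. For all $\tau,J,K\ge2$, some market $\mathcal M_L$ has at most $J$ values and $K$ types, and every policy in it satisfies*
$$\mathrm{Reg}_0+\operatorname{avg}_{t,k}\mathrm{Reg}_{t,k}\ \ge\ \kappa\sqrt{\tau\min\{J,\log K,\log\tau\}},$$
*where $k$ ranges over all $L$ scales.*

Every path in this bound starts at the same known value and switches at most once.

### 4.3 Policies with Few Probe Prices

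A natural extension of Probe-and-Commit offers the committed pay, occasionally repeats one probe price, and moves to other pay levels only after convincing evidence of a change. The next result covers such policies, however they time their probes.

**Theorem 2.** *There is an absolute constant $\kappa>0$ with the following property. Let $n\ge\tau_0$, and consider $\mathcal M_L$ with $L=\lfloor\frac14\log n\rfloor$. Suppose that, when the factor stays high, a policy remains within a fixed set of $M$ pay levels with probability at least $3/4$. Then on some path with at most one switch, its regret is at least*
$$\kappa\,n^{\frac12+\frac1{16(M+1)}}.$$

By Theorem 1, an unrestricted policy achieves $O(\sqrt{n\log n})$ in the same market.

## 5 Search-and-Probe: a Matching Policy

We describe the policy for an arbitrary request value $u\in(0,1]$, with wages and factor values still in $[0,1]$. In this section, profits and $R$ are computed with $u$ in place of $v$. Theorem 1 uses $u=1$, and Section 6 uses other values.

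### 5.1 Profit Targets

The function $R$ is continuous, nonincreasing, strictly decreasing where it is positive, and zero at 1. For $y\in(0,R(0)]$, let $\theta(y)$ be the unique solution of $R(\theta)=y$, and let $P(y)$ be an optimal pay under $\theta(y)$. For all other $y$, let $P(y)=u$.

**Lemma 2.** *The realized profit from offering $P(y)$ lies in $[0,1]$. Under factor $C$, its mean is at most $R(C)$, and it is at least $y$ whenever $R(C)\ge y$.*

The platform can therefore test whether profit $y$ is attainable by trying to earn it.

### 5.2 The Policy

Consider a block of at most $\tau=4^d$ offers, where $d\ge0$ is an integer. Set
$$\Delta_k=2^{-k},\qquad k_0=\min\{d,\lceil2\log K\rceil\},\qquad L=\min\{J,k_0+1\},\qquad H=\sqrt{L\tau}.$$
Let $w^\circ$ be a most likely worker type, so that its probability is at least $1/K$. Write $X$ for the realized profit of an offer and $Y$ for its acceptance indicator.

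**Definition 1 (Search-and-Probe).** The policy runs in *episodes*. It maintains an estimate $U$ of the attainable profit, a search scale $j$, several accounts, and two counters $Q$ and $Q'$. Each episode starts with $U=1$, $j=0$, and all balances and counters at zero.

1. *Accounts.* Account $k\in\{0,\dots,k_0\}$ is *open* if some $\theta\in\Theta$ satisfies $\Delta_k\le R(\theta)-U<2\Delta_k$. If $k_0<d$, there is also a *type account*, which is open if $U+\Delta_d\le R(0)$. At the start of each period, every open numbered account receives $1/H$. The type account, if open, receives $1/(KH)$.

2. *Probe.* If some open account has a positive balance, use the first such account in the order $0,1,\dots,k_0$, type.
   - Account $k$ offers $P(U+\Delta_k)$. It adds $X-U-\Delta_k/2$ to its balance and $\Delta_k$ to $Q$.
   - The type account offers $\theta(U+\Delta_d)+w^\circ$. It adds $Y-F(w^\circ)+1/(2K)$ to its balance and 1 to $Q'$.

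3. *Search.* Otherwise, offer $P(U-\Delta_j)$. Search offers are grouped into consecutive *stages*. Let $\ell_j=d-j+2$.
   - A stage *fails* as soon as the sum of $U-\Delta_j-X$ over its offers reaches $\ell_j2^j$. Then $U$ decreases by $\Delta_j$.
   - A stage *passes* if it completes $\ell_j4^j$ offers without failing. Then $j$ increases by one.

4. *Restart.* Begin a new episode when $Q$ or $Q'$ reaches $16H$, or when six stages have failed at the same scale.

The search handles increases in the factor. Each numbered account watches for one magnitude of missed profit, and at most $L$ of them are open at a time. The type account covers the magnitudes below $\Delta_{k_0}$ all at once, because even a small drop changes the response of a whole worker type. This is the source of the $\log K$ cap. Its offers can exceed the value of a request, which the model permits.

**Proposition 2.** *On a block with $s$ switches, Search-and-Probe has regret at most $450(s+1)\sqrt{L\tau}$.*

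Running the policy on blocks of length about $n/S$ gives the upper bound in Theorem 1.

## 6 Markov Switching and Excess Supply

DLQ emphasize markets with more workers than requests, and their switching experiment uses a Markov chain. We now allow both features.

Let $m=\lceil rn\rceil$ for a fixed $r>0$, and let $q\in[0,1]$. Let $(C_t)$ be an irreducible Markov chain on a finite set $\Theta$, independent of individual factors and cancellations. Its transition matrix is known, and it leaves each state with probability at most $\rho\le1/2$. Let $\mathrm{Gap}_n$ be the optimal expected profit of a platform that sees $C_t$ before each offer, minus that of a platform that does not.

**Theorem 3.** *Let $J,K\ge2$ and $\Lambda_\rho=\min\{J,\log K,\log(1/\rho)\}$. There are absolute constants $\kappa_3,\kappa_4>0$ such that:*

1. *For every such market, $\limsup_n\mathrm{Gap}_n/n\le\kappa_4\sqrt{\rho\Lambda_\rho}$.*
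2. *If $r\ge(1+q)/2$, some such market has $\liminf_n\mathrm{Gap}_n/n\ge\kappa_3\sqrt{\rho\Lambda_\rho}$.*

Scarce requests and cancellations thus do not increase the worst-case order of the long-run loss per worker.

## 7 Conclusion and Discussion

When the global factor can switch, the platform has to keep checking whether it is overpaying. With a two-point factor, as in DLQ, the worst-case cost has order $\sqrt{Sn}$. With a richer factor and heterogeneous workers, each order of magnitude of a possible drop may need its own probe, and the cost grows by the square root of the number of magnitudes. Theorem 1 identifies that number up to a constant.

We have not optimized the constants, and Search-and-Probe would need tuning for practical use. Two questions remain open. One is whether the same order is attainable without knowing $S$. The other is the sharp dependence on $r$ when requests are very scarce.

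# Appendices

## A Proofs: Limits on Every Pay Policy

**Proof of Lemma 1.** Fix $\theta\in\Theta$, and put $x=p-\theta$ and $b=7/8-\theta\in[3/4,7/8]$. The expected profit satisfies the following.

- If $x<0$, it is zero.
- If $x=1/8-y$ with $0\le y\le1/8$, then $F(x)=(1-\sin4\pi y)/2\le(1-8y)/2$. The profit is at most $(b+y)(1-8y)/2\le b/2-5y/2$.
- If $1/8\le x\le5/8$, it equals $b/2-(x-1/8)/2$.
- If $x>5/8$, it is at most $b-1/2\le b/2$.

So $x=1/8$ is optimal and $R(\theta)=b/2$.

Now take $\theta=1/8$. The slope of $A$ gives $0\le\alpha_k\le2\pi\delta_k$. For the bound $\alpha_k\le2\pi g$, there are three cases. If $0\le x\le1/8$, then $\alpha_k\le2\pi y\le2\pi g$. If $1/8\le x\le1/2$, then $\alpha_k=0$. Otherwise $g\ge1/8\ge\delta_k$.

Finally, $\sin^2$ is 1-Lipschitz, so a drop to $\theta_k$ raises the expected profit of $p$ by at most $\alpha_k$. It raises $R$ by $\delta_k/2$. Hence $g_k\ge\delta_k/2+g-\alpha_k\ge\delta_k/2-6g$. ∎

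**Proof of Proposition 1.** Let $G=\frac1{400}\sqrt{\tau/\beta}$. We may assume $\mathrm{Reg}_0\le G$, since all regrets are nonnegative. Put $N_k=\lceil G/\delta_k\rceil$. We have $\sqrt\tau/800\le G\le\tau^{5/8}$ and $\delta_k\ge\tau^{-1/4}/4$. For a large enough $\tau_0$, it follows that
$$G\delta_k\ge1,\qquad N_k\le2G/\delta_k\le\tau/2.$$
Let $\iota=1/2000$, and define
$$I_{t,k}=\sum_{i=t+1}^{t+N_k}\min\{\delta_k,g(p_i)\}^2,\qquad E_{t,k}=\{I_{t,k}\le\iota\}.$$
Write $\mathbb P_0$ and $\mathbb P_{t,k}$ for the laws under the corresponding paths.

*Step 1: Most windows carry little information.* For each $k$, an offer belongs to at most $N_k$ windows, and there are at least $\tau/3$ choices of $t$. On the event that all offers lie in $\mathcal P$, (1) gives
$$\operatorname{avg}_{t,k}I_{t,k}\le\frac{6G\beta}\tau\sum_{i\le\tau}g(p_i).$$
The right side has $\mathbb P_0$-expectation at most $6G^2\beta/\tau=6/400^2$. By Markov's inequality,
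$$\operatorname{avg}_{t,k}\mathbb P_0(E_{t,k})\ge\frac34-\frac6{400^2\iota}\ge\frac23.$$

*Step 2: Change of measure.* Fix $t$, $k$, and the policy's internal randomness, in which we include the cancellation draws. Stop the record of responses at the end of the window, or earlier, just before the response to an offer that takes the running sum in $I_{t,k}$ above $\iota$. The stopped record determines $E_{t,k}$.

The affinity of two distributions $\mu,\nu$ is $\sum_z\sqrt{\mu(z)\nu(z)}$. Before the window, the two response laws coincide. Inside it, they are Bernoulli laws with parameters of the form $\sin^2a$ and $\sin^2(a+\alpha)$, where $\alpha=\alpha_k(p_i)$. Their affinity is $\cos\alpha\ge1-\alpha^2/2$.

We claim that if every continuation of a record has $\sum\alpha^2/2\le h\le1$, then the two continuation laws have affinity at least $1-h$. This follows by backward induction from
$$(1-\alpha^2/2)(1-h+\alpha^2/2)\ge1-h.$$
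By Lemma 1, the claim applies to the stopped record with $h=2\pi^2\iota$. Total variation distance is at most $\sqrt{1-\text{affinity}^2}$, hence at most $2\pi\sqrt\iota<1/6$. Averaging over the internal randomness and using Step 1 gives
$$\operatorname{avg}_{t,k}\mathbb P_{t,k}(E_{t,k})\ge\frac12.$$

*Step 3: An unnoticed drop is costly.* On $E_{t,k}$, the number of offers in the window with $g(p_i)>\delta_k/24$ is at most
$$\frac{576\,\iota}{\delta_k^2}\le\frac1{2\delta_k^2}\le\frac G{2\delta_k}\le\frac{N_k}2.$$
By Lemma 1, each other offer has $g_k(p_i)\ge\delta_k/4$. The window therefore contributes regret at least $N_k\delta_k/8\ge G/8$. Hence $\operatorname{avg}_{t,k}\mathrm{Reg}_{t,k}\ge G/16$. ∎

**Proof of Corollary 1.** For $\tau\ge\tau_0$, take
$$L=\min\{J-1,\lfloor\log K\rfloor,\lfloor\tfrac14\log\tau\rfloor\}\ge\tfrac18\min\{J,\log K,\log\tau\}.$$
For every $g\ge0$, summing two geometric series gives
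$$\sum_k\frac{\min\{\delta_k,g\}^2}{\delta_k}=\sum_{\delta_k\le g}\delta_k+\sum_{\delta_k>g}\frac{g^2}{\delta_k}\le4g.$$
Apply Proposition 1 with all scales, all grid offers, and $\beta=4/L$.

For $\tau<\tau_0$, a constant lower bound suffices. Take $L=1$. Lemma 1 gives $g(p)+g_0(p)\ge\delta_0/12$ for every $p$. Offer $t+1$ has the same law under $\mathbb P_0$ and $\mathbb P_{t,0}$, so $\mathrm{Reg}_0+\mathrm{Reg}_{t,0}\ge\delta_0/12$. ∎

**Proof of the lower bound in Theorem 1.** Use $B=\lceil S/2\rceil$ blocks of length $\tau=\lfloor n/B\rfloor\ge2$ in the market of Corollary 1. Independently in each block, keep the factor high with probability $1/2$, and otherwise choose a path $(t,k)$ uniformly. Keep the last value during any leftover offers. There are at most $2B-1\le S$ switches.

Corollary 1 applies in each block conditionally on the past. The expected regret is therefore at least
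$$\tfrac12B\kappa\sqrt{\tau\min\{J,\log K,\log\tau\}},$$
and some path does at least as badly. The result follows from $B\ge S/2$, $B\tau\ge n/2$, and $\log\tau\ge\frac12\log(n/S)$. ∎

**Proof of Theorem 2.** Let $\mathcal P$ consist of the $M$ pay levels, rounded down to the grid. The numbers $\log\delta_k$ are consecutive integers spanning an interval of length $L-1$. The points $\log g(p)$, for $p\in\mathcal P$ with $g(p)>0$, cut this interval into at most $M+1$ pieces.

Choose $k$ so that $\log\delta_k$ is nearest to the midpoint of a longest piece. Its distance from every point $\log g(p)$ is at least
$$D=\frac{L-1}{2(M+1)}-\frac12.$$
For $g>0$ we have $\min\{\delta_k,g\}^2/\delta_k=g\min\{g/\delta_k,\delta_k/g\}$. So (1) holds with $\mathcal K=\{k\}$ and $\beta=2^{-D}\in[2^{-L},4]$. Since $2^{D/2}\ge\frac12n^{1/(16(M+1))}$, Proposition 1 with $\tau=n$ proves the claim. ∎

## B Proofs: Search-and-Probe

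### B.1 Auxiliary Results

**Proof of Lemma 2.** We have $0\le P(y)\le u$, which gives the range. The upper bound on the mean is the definition of $R$. The lower bound is trivial for $y\le0$. If $R(C)\ge y>0$, then $C\le\theta(y)$, so $P(y)$ is accepted at least as often under $C$ as under $\theta(y)$. ∎

We use two standard consequences of Hoeffding's lemma and the maximal inequality for nonnegative supermartingales. Suppose that each $\xi_i$, given the past, lies in an interval of length one.

- If the conditional means are at most zero, then for $x>0$,
$$\mathbb P\Big(\max_{l\le N}\sum_{i\le l}\xi_i\ge x\Big)\le e^{-2x^2/N}.\tag{2}$$
- If the conditional means are at least $\mu>0$, then $\exp(-8\mu\sum_{i\le l}\xi_i)$ is a supermartingale. The largest deficit $D=\sup_{l\ge0}\big(-\sum_{i\le l}\xi_i\big)$ thus satisfies $\mathbb P(D\ge x)\le e^{-8\mu x}$, and
$$\mathbb ED\le\frac1{8\mu}.\tag{3}$$

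Both apply to the offers of one stage or one account, because the policy selects the kind of offer before seeing the response.

The following facts come directly from Definition 1.

- A stage can fail only if $U-\Delta_j>0$, so $U>0$ at all times.
- A stage at scale $d$ needs $2\tau$ offers to pass, so $j\le d$. An episode has at most six stages per scale.
- All balances are at least $-1$. Indeed, an account is used only when its balance is positive, and an open account $k$ has $U+\Delta_k\le1$.
- In one episode, the numbered accounts receive at most $L\tau/H=H$ in total, and the type account receives at most $H/K$.
- We have $k_0+1\le2^d\le H$. If the type account exists, then $K^2\le2^{k_0}\le H$.

### B.2 Proof of Proposition 2

Let $U_t$ be the estimate in force at offer $t$. We use the decomposition
$$R(C_t)-X_t\le(U_t-X_t)+(R(C_t)-U_t)^+.\tag{4}$$

*Step 1: In every episode, $\sum_t(U_t-X_t)\le161H$.* A stage at scale $j$ contributes at most
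$$(\ell_j2^j+1)+\ell_j4^j\Delta_j\le3\ell_j2^j.$$
All search offers together therefore contribute at most
$$18\sum_{j\le d}\ell_j2^j\le18\cdot2^d\sum_{i\ge0}(i+2)2^{-i}=108\sqrt\tau\le108H.$$
Adding up the balances of the numbered accounts shows that, at all times,
$$\sum_{\text{numbered probes}}(X-U)\ \ge\ \frac Q2-H-(k_0+1)\ \ge\ \frac Q2-2H.\tag{5}$$
These probes thus contribute at most $2H$. There are at most $17H$ type probes. Each offers at most 2, so it has $U-X\le3$. The total is at most $(108+2+51)H$.

*Step 2: The expected number of episodes is at most $2(s+1)$.* Condition on the start of an episode, and suppose that the factor remains at its current value $C$. This run agrees with the true one until the next switch.

Say that a stage at scale $j$ *errs* if

- (a) $R(C)\ge U-\Delta_j$ and it fails, or
- (b) $R(C)\le U-3\Delta_j$ and it passes.

The two conditions on $R(C)$ are mutually exclusive. By Lemma 2, either error requires a deviation of $\ell_j2^j$ from the mean within $\ell_j4^j$ offers. By (2), it has conditional probability at most $e^{-2\ell_j}$. The probability of any error in the episode is at most
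$$6\sum_{\ell\ge2}e^{-2\ell}<0.13.\tag{6}$$

Suppose that no stage errs. Then $U\ge R(C)$ throughout. Moreover, $R(C)>U-6\Delta_j$ when the search enters scale $j$. This is trivial for $j=0$, and otherwise follows from the pass at scale $j-1$. Six failures at one scale are therefore impossible. Two causes of a restart remain.

If $Q$ reaches $16H$, then the left side of (5) reaches $6H$. Each of these probes has mean profit at most $R(C)\le U$, so their centered profits sum to at least $6\sqrt\tau$. By (2), this has probability at most $e^{-72}$.

If $Q'$ reaches $16H$, then $N=\lceil16H\rceil$ type probes occur. Since $R(C)\le U$, we have $C>\theta(U+\Delta_d)$. Each type probe is therefore accepted with probability at most $F(w^\circ)-1/K$. The balance stays at least $-1$, so the centered responses must sum to at least
$$\frac N{2K}-\frac HK-1\ge\frac{3N}{8K}.$$
By (2), this has probability at most $\exp(-9N/(32K^2))\le e^{-4.5}$.

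These three probabilities sum to less than $1/2$. In expectation, at most two episodes therefore start in each of the $s+1$ intervals on which the factor is constant.

*Step 3: Counting underestimates.* A *spell* is a maximal interval within one episode on which $C_t$ and $U_t$ are constant and $R(C_t)>U_t$. Episodes start with $U=1\ge R(C_t)$. So a spell begins either at a switch or just after a failed stage.

At most $s$ spells begin at a switch. Stages occupy disjoint time intervals, so at most $s$ other spells follow a stage that contained a switch. Every remaining spell follows an error of kind (a) in a stage with a constant factor.

Given its start, any stage at scale $j$ ends in this last way with probability at most $e^{-2\ell_j}$. By the sum in (6) and Step 2, the expected number of spells is at most $2s+0.26(s+1)\le3(s+1)$.

*Step 4: The cost of one spell.* Condition on the start of a spell. Let $\gamma=R(C)-U\in(0,1]$, and let $T$ be the length of the spell. We show that $\gamma\,\mathbb ET\le37H$.

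*Case 1: $\gamma<\Delta_d$.* Then $\gamma T\le\sqrt\tau\le H$.

*Case 2: $\Delta_k\le\gamma<2\Delta_k$ for some $k\le k_0$.* Account $k$ is open throughout the spell. By Lemma 2, its probes change its balance by at least $\Delta_k/2$ in conditional mean. By (3), the largest deficit $D$ of these changes has $\mathbb ED\le1/(4\Delta_k)$.

In period $i$ of the spell, after the income is paid, the balance is at least $-1+i/H-D$. It is thus positive whenever $i>(1+D)H$. Every later offer in the spell comes from an account numbered at most $k$, and adds at least $\Delta_k$ to $Q$. Hence
$$\gamma\,\mathbb ET\le2\Delta_k\Big[\Big(1+\frac1{4\Delta_k}\Big)H+\frac{16H}{\Delta_k}+1\Big]\le37H.$$

*Case 3: $\Delta_d\le\gamma<\Delta_{k_0}$.* The type account exists and is open, and $\gamma<K^{-2}$. Since $C\le\theta(U+\Delta_d)$, its offer is accepted with probability at least $F(w^\circ)$. Its balance changes have mean at least $1/(2K)$, so (3) gives $\mathbb ED\le K/4$.

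After $(1+D)KH$ periods its balance is positive, and every later offer in the spell is a probe. Each such probe adds at least $\gamma$ to $Q+Q'$. Hence
$$\gamma\,\mathbb ET\le K^{-2}(1+K/4)KH+2(16H+1)\le37H.$$

*Step 5: Combining the bounds.* By Steps 1 and 2, the first terms in (4) have expected sum at most $322(s+1)H$. Whether a spell starts at a given time is determined by the past, because the factor path is fixed. By Steps 3 and 4, the second terms therefore have expected sum at most $111(s+1)H$. ∎

### B.3 Proof of the Upper Bound in Theorem 1

Choose $\tau=4^d$ with $n/(4S)<\tau\le n/S$, and run Search-and-Probe afresh on consecutive blocks of length $\tau$. There are at most $4S$ blocks, containing at most $S$ switches in total. By Proposition 2, the regret is at most
$$450\cdot5S\sqrt{L\tau}\le2250\sqrt{LSn}.$$
Finally, $L\le\min\{J,\ 2\log K+2,\ d+1\}\le4\Lambda$. ∎

## C Proofs: Markov Switching and Excess Supply

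**Proof of Theorem 3, part 1.** Say that a request *departs* when it is served or canceled. Charge $\lambda\ge0$ per departure, and let $u=1-(1-q)\lambda$. The expected profit of offer $p$, net of this charge, is $F(p-C_t)(u-p)-q\lambda$. Let $\phi_\lambda(C_t)$ be its maximum over $p$, and let $\Phi(\lambda)$ be the stationary mean of $\phi_\lambda$.

*Step 1: The clairvoyant.* At most $m$ requests depart. The clairvoyant's expected profit is therefore at most
$$\lambda m+\mathbb E\max_{0\le l\le n}\sum_{t\le l}\phi_\lambda(C_t)=n\big(\lambda r+\Phi(\lambda)^+\big)+o(n),\tag{7}$$
where the equality follows from the ergodic theorem.

*Step 2: A policy for each $\lambda$.* Ignore the request limit for now. Choose $\tau=4^d\in(1/(4\rho),1/\rho]$. If $u>0$, let $\pi_\lambda$ run Search-and-Probe with value $u$ on blocks of length $\tau$. A block has at most one switch in expectation. By Proposition 2, the regret per offer is at most
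$$\varepsilon=900\sqrt{L/\tau}\le3600\sqrt{\rho\Lambda_\rho}.$$
If $u\le0$, let $\pi_\lambda$ always offer 0, which maximizes net profit under every factor value.

The chain is irreducible and aperiodic, and $\pi_\lambda$ starts afresh in each block. Its profit and departures per offer therefore converge almost surely to constants $x_\lambda$ and $y_\lambda$, which satisfy
$$x_\lambda-\lambda y_\lambda\ge\Phi(\lambda)-\varepsilon.$$

*Step 3: Meeting the request limit.* Let $\mathcal A$ be the closed convex hull of $(0,0)$ and the points $(x_\lambda,y_\lambda)$. This set is compact, so the minimax theorem gives
$$\max\{x:(x,y)\in\mathcal A,\ y\le r\}=\inf_{\lambda\ge0}\max_{(x,y)\in\mathcal A}\big[x+\lambda(r-y)\big]\ge\inf_{\lambda\ge0}\big[\lambda r+\Phi(\lambda)^+\big]-\varepsilon.$$
Since $r>0$ and $(0,0)\in\mathcal A$, the left side is approached by finite convex combinations of the generating points with $y<r$.

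Implement such a combination by running its policies in turn, each on its share of the workers. Offer pay 1 to the remaining workers, which earns zero. With probability tending to one, requests do not run out before this last phase. The expected profit is thus $nx+o(n)$. Comparing with (7) proves part 1. ∎

**Proof of Theorem 3, part 2.** Take $\tau=\lfloor1/\rho\rfloor\ge2$ and the market $\mathcal M_L$ of Corollary 1. From the high state, let the chain move to each $\theta_k$ with probability $\rho/L$. From $\theta_k$, let it return with probability $\rho$. The high state has stationary probability $1/2$.

First ignore the request limit, and reveal the factor at the start of each block of $\tau$ offers. Given a high start, the constant path has probability $(1-\rho)^{\tau-1}\ge1/4$, and each path $(t,k)$ has probability at least $\rho/(4L)$. Since $\rho\lfloor\tau/2\rfloor\ge1/4$, the conditional regret in the block is at least
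$$\tfrac1{16}\big(\mathrm{Reg}_0+\operatorname{avg}_{t,k}\mathrm{Reg}_{t,k}\big).$$
We have $\tau\le1/\rho$ and $\log\tau\ge\frac12\log(1/\rho)$. By Corollary 1, every uninformed policy therefore earns at most
$$\mathbb E\sum_tR(C_t)-\kappa_3n\sqrt{\rho\Lambda_\rho}+o(n).$$
The same bound holds with the request limit, because a policy that runs out of requests can be continued with offers of 1 at zero profit.

By Lemma 1, the clairvoyant can offer $C_t+1/8$, earn $R(C_t)$ in expectation, and use requests at rate $(1+q)/2\le r$. It then makes $n-o(n)$ offers in expectation and earns $\mathbb E\sum_tR(C_t)-o(n)$. ∎
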